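# Bellman filtering in high dimensions: Accuracy to every order under local interactions and small state noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman filter of Lange (2024) propagates a quadratic value function and was proposed as a way around the curse of dimensionality. I compare it, and its extension to polynomials of any degree $k$, with the exact Bayes filter. The state has $m$ components on a lattice, with local and possibly nonlinear interactions. The drift and Gaussian noise per step are of order $h$, as is the initial variance. Observation densities must be regular but need not be log-concave, and the linearised Kalman covariance must stay bounded. For small $h$, outside a rare event, the filter of degree $k$ matches the exact filter to order $h^{k/2}$ in all $m$ coordinates at once. Its mean squared error at each site exceeds the Bayes risk by a fraction of order $h^{k-1}$. The same deterministic recursion approximates the log likelihood of $n$ observations, and the joint smoothing distribution, to order $nmh^{(k+1)/2}$. In standard volatility, duration and location models, the omitted factors and the threshold for $h$ involve only powers of $\log(mn/h)$. In these models, filtering and likelihood evaluation are therefore asymptotically exact, at polynomial cost, when $m$ and $n$ grow as any fixed power of $1/h$.

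## 1 Introduction

### 1.1 High-dimensional state-space models

Consider $m$ sites in the lattice $\mathbb Z^d$, each carrying one component of a latent state $\alpha_t\in\mathbb R^m$. For $t=1,\dots,n$, let

$$
y_{i,t}\sim p_{i,t}(\cdot\,|\alpha_{i,t}),\qquad \alpha_t=F(\alpha_{t-1})+h\eta_t,\qquad F(x)=x+h\,b(x). \tag{1}
$$

Here $\eta_t\sim\text{i.i.d. }\mathrm N(0,\Sigma)$ and, independently, $\alpha_0\sim\mathrm N(a_0,hJ_0^{-1})$. The observations are independent given the states. I write $Q=h^2\Sigma$, $\mathcal F_t=\sigma(y_1,\dots,y_t)$, and $\pi_t$ for the density of $\alpha_t$ given $\mathcal F_t$.

A small value of $h$ makes the state persistent relative to the observation noise, which does not vanish. The filter pools about $1/h$ observations and locates each coordinate to within about $\sqrt h$. Over that period the drift has an effect of order one, so neighbouring sites can be strongly coupled.

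Lange (2024) suggests approximating Bellman's value function by a quadratic, and argues that approximation in function space avoids the curse of dimensionality. His simulations support this view. His theorems bound the distance to the true state and the effect of the initialisation. They leave open how far the filter is from $\pi_t$, how that distance grows with $m$, and how far the associated pseudo likelihood is from the exact one. This article addresses these questions for model (1).

### 1.2 Primary contribution: Filtering to every order in high dimensions

I study a Bellman filter whose value function is a polynomial of degree $k\ge2$. A time step costs $m^{O(k)}$ operations and involves no simulation. The assumptions are that interactions decay with distance, that the observation densities are regular, and that the Kalman covariance linearised along the true path stays bounded.

Under these assumptions and for small $h$, Theorem 1 shows that the approximate and exact filters can be coupled so that the largest of the $m$ coordinate differences is of order $h^{k/2}$. The bound holds outside a rare event and up to a power of a regularity constant $\Lambda$. In many standard models $\Lambda$ is proportional to $\log(mn/h)$, so that $m$ and $n$ may be as large as $\exp(h^{-\gamma})$ for some $\gamma>0$.

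For $k=2$, it follows that Lange's own filter attains the Bayes risk at every site, up to a relative error of order $h$. Each further degree gains another factor $h$.

### 1.3 Secondary contribution: Smoothing and likelihood evaluation

Errors in the log likelihood can add up over all sites and times, so an accurate filter need not give an accurate likelihood. Theorems 2 and 3 bound the total error, for the smoother and the log likelihood, by a power of $\Lambda$ times $nmh^{(k+1)/2}$.

If $mn\le h^{-p}$ and $\Lambda=h^{-o(1)}$, any fixed $k>2p-1$ makes this error vanish. Bayesian inference on the static parameters then agrees asymptotically with exact inference. Over a grid of parameter values, the approximate maximum-likelihood estimator maximises the exact log likelihood up to $o(1)$.

### 1.4 Limitations of existing results

**Table 1: Guarantees for approximate nonlinear filters.**

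| Source | Benchmark | Treatment of the dimension |
|---|---|---|
| Lange (2024), Donker van Heel et al. (2026) | True or pseudo-true state | Euclidean error bounds |
| de Wiljes and Tong (2020) | True state | Logarithmic, in the maximum norm |
| Picard (1991), Koyama et al. (2010), Kurisaki (2026a,b) | Exact filter | Fixed dimension |
| Rebeschini and van Handel (2015) | Exact local marginals | Dimension free, under strong mixing |
| This article | Exact filter, smoother and likelihood | Logarithmic for the filter in the maximum norm, for small $h$ |

*Note:* The last row refers to the volatility, duration and location models of Section 6.

Small-noise theory establishes the efficiency of the extended Kalman filter (Picard, 1991) and supplies finite recursions for higher-order terms (Kurisaki, 2026a,b). As far as I know, it does so with the dimension held fixed. The closest high-dimensional result is that of de Wiljes and Tong (2020), for a localised ensemble Kalman–Bucy filter with complete linear Gaussian observations. It bounds the order of the tracking error, but makes no comparison with the exact filter.

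Bootstrap particle filters can require exponentially many particles (Bickel et al., 2008). Block particle filters avoid this (Rebeschini and van Handel, 2015), but their analysis needs transition densities that depend only weakly on the previous state, which excludes model (1). Zhang et al. (2026) treat mean-field interactions instead.

For general Laplace integrals, Katsevich and Katsevich (2026) justify expansions when the dimension is small relative to the large parameter. Here locality permits any power of it. I know of no earlier result that combines arbitrary order in the noise level with logarithmic dependence on dimension and time.

Several ingredients have precedents. Polynomial log densities appear in projection filters (Brigo et al., 1998), and higher-order approximations of the Mortensen observer in Breiten et al. (2026). The logarithmic transformation of the filter is due to Fleming and Mitter (1982). The proofs use matrices with off-diagonal decay (Jaffard, 1990), tree weights as in cluster expansions, and time reversal of diffusions (Haussmann and Pardoux, 1986). The passage from scores to coordinatewise errors follows the Stein argument of Cui et al. (2024).

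## 2 Main idea: Polynomial value functions

Let $\ell_{i,t}(x)=\log p_{i,t}(y_{i,t}|x)$ and $\ell_t(x)=\sum_i\ell_{i,t}(x_i)$. The joint log density of $\alpha_t$ and $y_1,\dots,y_t$ evolves by a change of variables, a Gaussian convolution and the addition of $\ell_t$. On the logarithmic scale, the convolution is the time-one flow of

$$
\partial_sU=\mathcal H(U):=\tfrac12\nabla U'Q\nabla U+\tfrac12\operatorname{tr}(Q\nabla^2U).
$$

Without the trace term, this flow performs the maximisation in Bellman's equation. For quadratic $U$ the trace term is a constant, but for higher degrees it must be kept.

Let $\Pi_a$ denote the Taylor polynomial of degree $k$ at the point $a$, and let $|x|$ denote the **maximum norm**.

**Definition 1 (Bellman filter of degree $k$).** Let $V_0$ be the log density of $\alpha_0$. For $t\ge1$, put $\bar a_t=F(a_{t-1})$ and perform three steps.

1. *Transport.* Set $U_{t,0}=\Pi_{\bar a_t}\big[(V_{t-1}-\log\det\nabla F)\circ F^{-1}\big]$.
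2. *Diffuse.* Solve $\partial_sU_{t,s}=\Pi_{\bar a_t}\mathcal H(U_{t,s})$ for $0\le s\le1$.
3. *Update.* Let $a_t$ maximise $U_{t,1}+\ell_t$ over $|x-\bar a_t|\le\sqrt h$. Set $V_t=U_{t,1}+\Pi_{a_t}\ell_t$.

Step 2 is an ordinary differential equation for $O(m^k)$ coefficients. Steps 2 and 3 need not be solved exactly: $O(k)$ series terms and fixed-point iterations suffice (Supplement H).

I write the output as

$$
V_t(a_t+z)=V_t(a_t)+\frac1h\Big\{-\frac12z'J_tz+R_t(z)\Big\},\qquad R_t(z)=\sum_{j=3}^k\frac{w_{j,t}[z^j]}{j!}. \tag{2}
$$

The $w_{j,t}$ are symmetric tensors, and square brackets denote contraction, here with $j$ copies of $z$. Put $P_t=J_t^{-1}$.

**Remark 1.** For $k=2$ and affine $b$, Definition 1 is Lange's filter with Newton's information update and precision matrix $J_t/h$. When $\ell_t$ is not concave, the update is understood to be the local maximum next to the prediction. For nonlinear $b$, Lange's general filter differs slightly from Definition 1. Supplement H shows that Theorem 1 and Corollary 1 apply to it too.

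The function $e^{V_t}$ need not be integrable. To obtain a density, let $\rho=\Lambda^{C_1}\sqrt h$, where $\Lambda$ is introduced below and $C_1$ depends only on $k$ and $d$. Take a smooth function $\chi$ equal to the identity on $[-\rho,\rho]$, with $|\chi|\le2\rho$, $|\chi'|\le1$ and $|\chi''|\le2/\rho$.

Define $\widetilde V_t$ by replacing $R_t(z)$ in (2) with $R_t(\chi(z))$, where $\chi$ acts on each coordinate. The approximate filtering density is $q_t\propto e^{\widetilde V_t}$. For $k=2$ it is $\mathrm N(a_t,hP_t)$.

The point estimate $\hat a_t$ is the Laplace expansion of the mean of $q_t$, with terms of order $h^{k/2}$ and beyond omitted. Lemma 6 gives the finite rule that generates it. For $k=2$ it is $\hat a_t=a_t$, and for $k=3$ it is $\hat a_t=a_t+\frac h2P_tw_{3,t}[P_t]$.

## 3 Theory: Accuracy and efficiency of the filter

### 3.1 Assumptions

**Notation.** For sites $i,i'$, put $\omega(i,i')=(1+|i-i'|)^{-(2d+1)}$. For sites $i_1,\dots,i_j$, let $\Omega(i_1,\dots,i_j)$ be the maximum, over trees on $\{1,\dots,j\}$, of the product of $\omega$ along the edges. Set $\Omega(i_1)=1$. The norm of a tensor is

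$$
\|T\|=\max_{i_1,\dots,i_j}\frac{|T_{i_1\dots i_j}|}{\Omega(i_1,\dots,i_j)}.
$$

For vectors and diagonal tensors this is the largest absolute entry. Tensors whose entries are bounded and of finite range, or decay exponentially, have norms bounded independently of $m$.

Fix $k\ge2$, and numbers $\Lambda\ge2$ and $\delta$ such that

$$
e^{-\Lambda}\le\delta\le\big(h/(mn)\big)^{8k}. \tag{3}
$$

**Assumption 1 (Local interactions).** The drift $b$ is $C^{k+2}$. The norms $\|\Sigma\|$, $\|J_0\|$ and $\|\nabla^jb(x)\|$ are at most $\Lambda$, for all $x$ and $1\le j\le k+2$. Moreover, $\lambda_{\min}(\Sigma)\ge1/\Lambda$.

**Assumption 2 (Regular observations).** Each $\ell_{i,t}$ is finite and $C^{k+1}$, with

$$
\mathbb E[\ell_{i,t}'(\alpha_{i,t})\,|\,\alpha_t]=0,\qquad \mathcal I_{i,t}:=-\mathbb E[\ell_{i,t}''(\alpha_{i,t})\,|\,\alpha_t]\ge0.
$$

Let $M_{i,t}$ be the supremum of $|\alpha_{i,t}|$ and of $|\ell^{(j)}_{i,t}(x)|$ over $1\le j\le k+1$ and $|x-\alpha_{i,t}|\le1$. Then $\mathbb EM_{i,t}^{8k}\le\Lambda^{8k}$.

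The last assumption involves the Kalman–Bucy covariance along the true path. It solves

$$
\frac{\mathrm d\bar P}{\mathrm dr}=\Sigma+B\bar P+\bar PB'-\bar P\,\mathcal I\,\bar P,\qquad \bar P(0)=J_0^{-1}. \tag{4}
$$

For $(t-1)h<r\le th$, the coefficients are $B=B_t:=\nabla b(\alpha_{t-1})$ and $\mathcal I=\mathcal I_t:=\operatorname{diag}(\mathcal I_{i,t})$.

**Assumption 3 (Typical paths).** There is an event $\mathcal T$ of probability at least $1-\delta$ on which $M_{i,t}\le\Lambda$ and $\mathbb E[M_{i,t}^2|\alpha_t]\le\Lambda^2$ for all $i,t$, and $\lambda_{\max}(\bar P(r))\le\Lambda$ for $0\le r\le nh$.

The condition on $\bar P$ concerns only its largest eigenvalue. Spatial decay and stability of the filter are proved from it. Section 6 checks the assumptions in examples.

### 3.2 Distance to the exact filter

Let $d_\infty(\pi,q)$ be the infimum of $\mathbb E\max_i|X_i-Y_i|$ over couplings of $X\sim\pi$ and $Y\sim q$.

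**Theorem 1 (Accuracy to every order).** *There are constants $C_*$ and $C$, depending only on $k$ and $d$, with the following property. Let (3) and Assumptions 1–3 hold, and let $h\le\Lambda^{-C_*}$. Then there are decreasing events $\mathcal O_t\in\mathcal F_t$, with $\mathbb P(\mathcal O_n)\ge1-2\delta$, on which the filter is well defined up to time $t$. Write $[\![Y]\!]_t=(\mathbb E[1_{\mathcal O_t}|Y|^2])^{1/2}$. For every $t\le n$:*

1. ***Score:*** $\;[\![\nabla\log\pi_t(\alpha_t)-\nabla V_t(\alpha_t)]\!]_t\le\Lambda^Ch^{k/2-1}$.
2. ***All coordinates at once:*** $\;[\![d_\infty(\pi_t,q_t)]\!]_t\le\Lambda^Ch^{k/2}$.
3. ***Joint distribution:*** $\;\mathbb E[1_{\mathcal O_t}\mathrm{KL}(\pi_t\|q_t)]\le\Lambda^Cm\,h^{k-1}$.

The proof is in Supplements A–E. The events $\mathcal O_t$ consist of explicit inequalities on the data and the filter's output, listed in Supplement C.

The argument runs in both directions of time. A forward pass shows that the polynomial stays centred near the state and that its coefficients stay local. A backward pass uses an exact identity for the difference between the true score and $\nabla V_t$. Each step adds an error of order $h^{k/2}$ to every coordinate of this difference, and the error is forgotten after about $1/h$ steps. The errors are never summed over sites, which explains why $m$ enters parts 1 and 2 only through $\Lambda$.

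### 3.3 Efficiency and sharpness

**Corollary 1 (Bayes efficiency at every site).** *In the setting of Theorem 1, put $\hat a_t=0$ outside $\mathcal O_t$. For all sites $i$ and times $t\le n$,*

$$
[\![\hat a_t-\mathbb E(\alpha_t|\mathcal F_t)]\!]_t\le\Lambda^Ch^{k/2},\qquad
\frac{\mathbb E(\hat a_{i,t}-\alpha_{i,t})^2}{\mathbb E\operatorname{Var}(\alpha_{i,t}|\mathcal F_t)}\le1+\Lambda^Ch^{k-1}.
$$

In particular, no method can reduce the mean squared error of Lange's filter, safeguarded in this way, by more than a fraction $\Lambda^Ch$.

The exponent in the score bound cannot be improved by choosing a different polynomial.

**Proposition 1 (Sharpness).** *Take $m=1$, $b=0$, $\Sigma=J_0=1$, $a_0=0$, $y_t\sim\mathrm N(0,e^{\alpha_t})$ and $n=\lceil1/h\rceil$. For small $h$ there is a time $t\le n$ at which, with probability at least $1/2$, every polynomial $V$ of degree at most $k$ satisfies*

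$$
\|(\log\pi_t)'-V'\|_{L^2(\pi_t)}\ge(\log1/h)^{-C}h^{k/2-1}.
$$

The proof is in Supplement G.

## 4 Smoothing using the stored value functions

The functions $U_{t,s}$ define a distribution over entire paths. Draw $\alpha_n$ from $q_n$. For $t=n,\dots,1$, set $X_{t,1}=\alpha_t$ and let $s$ decrease from one to zero. In this direction of time, run a diffusion $X_{t,s}$ with drift $Q\nabla U_{t,s}$ and covariance $Q$. Then set $\alpha_{t-1}=F^{-1}(X_{t,0})$.

Stop, and return an arbitrary path, if the process leaves the *tube*

$$
|\alpha_t-a_t|\le\rho,\qquad|X_{t,s}-\bar a_t|\le\rho\qquad\text{for all }t,s. \tag{5}
$$

Call the resulting law $q_{0:n}$. For $k=2$ and affine $b$, the unstopped process is Gaussian, and its moments follow the Rauch–Tung–Striebel recursions that Lange uses.

**Theorem 2 (Joint smoothing).** *In the setting of Theorem 1, suppose that*

$$
\varepsilon:=\Lambda^C\,nm\,h^{(k+1)/2}\le1 .
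$$

*Let $\pi_{0:n}$ be the law of $(\alpha_0,\dots,\alpha_n)$ given $\mathcal F_n$. Then $\mathbb E[1_{\mathcal O_n}\mathrm{TV}(\pi_{0:n},q_{0:n})]\le\varepsilon$.*

The total-variation distance here covers all $m(n+1)$ latent variables jointly. The proof is in Supplement F.

## 5 Parameter estimation with a controlled likelihood error

Definition 1 keeps track of the constant term of $V_t$. Integrating the last value function therefore approximates the likelihood $p(y)$ of the whole sample $y=(y_1,\dots,y_n)$. On $\mathcal O_n$, define

$$
L=V_n(a_n)-\tfrac12\log\det\frac{J_n}{2\pi h}+c_n, \tag{6}
$$

where $c_n$ is the finite Laplace correction of Lemma 6. Set $L=-\infty$ outside $\mathcal O_n$. For $k=2$ the correction is zero. If $b$ is also affine, the increments of (6) are the terms of Lange's pseudo log likelihood.

**Theorem 3 (Likelihood).** *In the setting of Theorem 2:*

1. *For every sample, $L\le\log p(y)+\varepsilon$.*
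2. *With probability at least $1-\sqrt\delta$, $L\ge\log p(y)-\varepsilon$.*
3. $\int|e^{L(y)}-p(y)|\,\mathrm dy\le\varepsilon$.

Now let any ingredients of model (1) depend on a static parameter $\psi\in\Psi$. The data need not be typical for a false value of $\psi$. Part 1 ensures that $L$ still cannot overstate the log likelihood there by more than $\varepsilon$.

**Corollary 2 (Static parameters).** *Suppose that the conditions of Theorem 2 hold under every $\psi\in\Psi$, with the same $\Lambda$ and $\delta$.*

1. *Take any prior on $\Psi$. Under the prior predictive law of the data, the expected total-variation distance between the exact posterior and the posterior based on $e^{L(\psi)}$ is at most $\varepsilon$.*
2. *Let $\Psi$ have at most $\delta^{-1/4}$ points, including the true value. With probability at least $1-\delta^{1/4}$, every maximiser $\hat\psi$ of $L$ satisfies $\log p_{\hat\psi}(y)\ge\max_{\psi\in\Psi}\log p_\psi(y)-2\varepsilon$.*

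Neither statement needs an identification condition. Both results are proved in Supplement F.

## 6 Applications

In this section, constants do not depend on $m$, $n$ or $h$. Take $\delta=(h/(mn))^{8k}$ and a bounded $|a_0|$. Let $\Sigma$ and $J_0$ have bounded norms and eigenvalues bounded away from zero, as holds for a fixed Matérn covariance on the lattice. Consider either of two drifts.

- **Nonlinear:** $b(x)=-x+f(x)$. The function $f$ and its first $k+2$ derivatives have bounded entries, and $f_i$ depends only on sites within a fixed distance of $i$. The bounds may be large, so the dynamics may be locally unstable.
- **Near unit root:** $b(x)=h(\mu-Kx)$. Here $\mu$ is bounded, and $K$ is bounded, of finite range and uniformly diagonally dominant by rows, with a positive diagonal.

In both cases, $\alpha_{i,t}$ is a bounded variable plus a centred Gaussian variable of bounded variance. Hence $\max_{i,t}|\alpha_{i,t}|\le c\sqrt{\log(mn/h)}$ outside an event of probability $\delta/2$.

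By (4), the largest eigenvalue $\lambda$ of $\bar P$ satisfies

$$
\dot\lambda\le\lambda_{\max}(\Sigma)+\lambda_{\max}(B+B')\,\lambda-\big(\min_i\mathcal I_{i,t}\big)\lambda^2 \tag{7}
$$

almost everywhere. This bounds $\bar P$ in each of the following cases.

**Volatility, duration and location.** Let $y=e^{\alpha/2}\xi$ with Gaussian or Student's $t$ noise, $y=e^{\alpha}\xi$ with gamma or Weibull noise, or $y=\alpha+\xi$ with Student's $t$ noise. The information is a positive constant. The derivatives in Assumption 2 have an envelope with exponential tails, whose law does not depend on $\alpha$. Thus $\Lambda=c\log(mn/h)$ is admissible. For some $\gamma>0$ and all small $h$, Theorem 1 applies whenever $\log(mn)\le h^{-\gamma}$.

**Counts.** For $y\sim\text{Poisson}(e^\alpha)$ the information is $e^{\alpha}$, and $\Lambda=\exp\{c\sqrt{\log(mn/h)}\}$ is admissible. For some $\gamma>0$ and all small $h$, Theorem 1 applies whenever $\log(mn)\le\gamma\log^2(1/h)$.

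**Missing data.** Suppose that $\lambda_{\max}(B+B')\le-c<0$. Then (7) bounds $\bar P$ without help from the observations. Any fixed pattern of missing data is allowed, by making the corresponding $p_{i,t}$ independent of the state.

In all these cases, $mn\le h^{-p}$ implies $\Lambda=h^{-o(1)}$. Hence $\varepsilon\to0$ as $h\to0$ for any fixed $k>2p-1$.

## 7 Conclusion

For persistent states with local interactions, approximating the value function does avoid the curse of dimensionality. Under Assumptions 1–3, a quadratic already gives asymptotically Bayes-efficient estimates at every site. Polynomials of higher degree recover the joint filter, the smoother and the likelihood to any order.

The results have limits. The exponents $C_*$ and $C$ are not optimised, so they give no practical threshold for $h$. Nothing is claimed for fixed $h$ as $m\to\infty$, or for a diffuse initial distribution. Lange's cloud application has the spatial structure considered here, but its estimated state noise is not small.

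---

# Supplement

## A Conventions and deterministic lemmas

Constants $c$ and $C$ depend only on $k$ and $d$. The notations $x\lesssim y$ and $x=O(y)$ mean that the norm of $x$ is at most $\Lambda^Cy$. The letter $\kappa$ denotes a rate of the form $\Lambda^{-C}$, which may decrease from line to line.

The constants $C_0$ (Supplement C), $C_1$ and $C_*$ are chosen in that order. As $C_*$ comes last, every quantity $\Lambda^Ch^\gamma$ with fixed $\gamma>0$ is as small as needed. In particular, $F$ is a diffeomorphism. By (3), a union of $c\,m^kn^2$ events, each of probability at most $4e^{-\Lambda^2/2}$, has probability below $\delta/4$.

I use two published inequalities.

**(F1)** (Bercu and Touati, 2008, Theorem 2.1.) Let $Y$ be a square-integrable martingale starting at zero, with quadratic variation $[Y]$ and predictable variation $\langle Y\rangle$. For $x,v>0$,
$$\mathbb P\big(|Y_t|\ge x,\ [Y]_t+\langle Y\rangle_t\le v\big)\le2e^{-x^2/(2v)}.$$

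**(F2)** (Bakry et al., 2014, Chapter 5.) Let $q$ be a density with $-\nabla^2\log q\ge\lambda\,\mathrm{Id}$, where $\lambda>0$. Then $\mathrm{KL}(\pi\|q)\le(2\lambda)^{-1}\int|\nabla\log(\pi/q)|_2^2\,\mathrm d\pi$. Each coordinate deviates from its mean by more than $x$ with $q$-probability at most $2e^{-\lambda x^2/2}$.

**Lemma 1 (Contractions).** *Contract a bounded number of tensors of bounded order along pairs of indices, so that they form a connected network. If some index remains free, the norm of the result is at most $c$ times the product of the norms. If none does, its absolute value is at most $cm$ times that product.*

*Proof.* Give one label to each free index and to each contracted pair. The union of the maximising trees of the tensors connects all labels, so it contains a spanning tree. Since $\omega\le1$, the product of the individual weights is at most $\Omega$ of all the labels.

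It remains to show that $\sum_l\Omega(I,l)\le c\,\Omega(I)$ for a nonempty list of sites $I$. In a tree on $(I,l)$, let $i$ be the neighbour of $l$ closest to it. Any other neighbour $i'$ has $|i'-i|\le2|i'-l|$. Reattaching these neighbours to $i$ therefore loses at most a constant factor, and makes $l$ a leaf. Hence
$$\Omega(I,l)\le c\,\Omega(I)\sum_{i\in I}\omega(i,l),$$
and $\sum_l\omega(i,l)\le c$. Sum out the contracted labels one at a time. If no index is free, the last sum has $m$ terms. ∎

In particular, $\|MN\|\le c\|M\|\|N\|$ for matrices, so small perturbations can be inverted by Neumann series. The *Schur norm* of a matrix is its largest absolute row or column sum. It dominates the spectral norm and is at most $c\|M\|$.

Put $\bar J=\bar P^{-1}$ and $\bar A=B+\Sigma\bar J$. Let $\Phi(r,r_0)$ be the propagator of $\dot x=-\bar A'x$.

**Lemma 2 (Locality of the Riccati flow).** *On $\mathcal T$, for $0\le r_0\le r\le nh$,*
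$$\|\bar J(r)\|+\|\bar P(r)\|\lesssim1,\qquad\|\Phi(r,r_0)\|\lesssim e^{-\kappa(r-r_0)}.$$

*Proof.* I first prove the bounds in the spectral norm. Equation (4) gives

$$
\dot{\bar J}=\mathcal I-B'\bar J-\bar JB-\bar J\Sigma\bar J. \tag{A.1}
$$

The largest eigenvalue of $\bar J$ obeys $\dot\lambda\le\Lambda+c\Lambda\lambda-\lambda^2/\Lambda$, so it is $O(1)$. Along $\dot x=-\bar A'x$,
$$\frac{\mathrm d}{\mathrm dr}\,x'\bar Px=-x'(\Sigma+\bar P\mathcal I\bar P)x\le-\Lambda^{-2}x'\bar Px .$$
This gives the spectral bound on $\Phi$.

To obtain spatial decay, fix a lattice direction $\nu$ and put $(DM)_{ii'}=(i_\nu-i'_\nu)M_{ii'}$. The map $D$ obeys Leibniz's rule and annihilates diagonal matrices. If $\|M\|\lesssim1$, then $D^jM$ has Schur norm $O(1)$ for $j\le d$, and entries $O(1)$ for $j\le2d+1$. Conversely, entrywise bounds on $M$ and $D^{2d+1}M$, for every $\nu$, bound $\|M\|$.

Apply $D^j$ to (A.1), to the equation for $\Phi$, and to $\bar J\bar P=\mathrm{Id}$. For $j\ge1$ this yields

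$$
\begin{aligned}
D^j\bar J(r)&=\Phi(r,0)\,D^jJ_0\,\Phi(r,0)'+\int_0^r\Phi(r,v)\,\Theta_j(v)\,\Phi(r,v)'\,\mathrm dv,\\
D^j\Phi(r,r_0)&=-\sum_{l=1}^j\binom jl\int_{r_0}^r\Phi(r,v)\,D^l(\bar A')(v)\,D^{j-l}\Phi(v,r_0)\,\mathrm dv,\\
D^j\bar P&=-\sum_{l=1}^j\binom jl\bar P\,D^l\bar J\,D^{j-l}\bar P .
\end{aligned}
$$

Here $\Theta_j$ is a sum of products of $D^l\Sigma$, $D^lB$, $D^l(B')$ and $D^l\bar J$, the last only with $l<j$. The orders in each product add up to $j$. I use these identities in three inductions on $j$. Each gives $O(1)$ for $D^j\bar J$ and $D^j\bar P$, and $O(e^{-\kappa(r-r_0)})$ for $D^j\Phi$.

First, use the spectral norm for $j\le d$. The rows and columns of $\bar J$, $\bar P$ and $\Phi$ are then bounded in $\ell^2$ with weight $(1+|i-i'|)^d$. Since $(1+|i|)^{-2d}$ is summable on $\mathbb Z^d$, the Cauchy–Schwarz inequality gives the same bounds on their Schur norms.

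Second, repeat the induction for $j\le d$ in the Schur norm.

Third, use the largest entry for $d<j\le2d+1$. At most one factor in any product has order above $d$. A product of one entrywise bounded matrix with Schur-bounded matrices is entrywise bounded, so this induction also closes. The case $j=2d+1$ proves the lemma. ∎

Call linear maps $T_t$ on a normed space *stable* if, in the operator norm, $T_t-\mathrm{Id}=O(h)$ and $T_{t,u}:=T_t\cdots T_{u+1}=O(e^{-\kappa h(t-u)})$.

**Lemma 3 (Stable recursions).** *Let $x_t=T_tx_{t-1}+\xi_t$ for $t\le\tau$, with stable $T_t$. Suppose that $\sum_{u<v\le t}\xi_v$ has norm at most $\theta\{1+h(t-u)\}$ for all $u<t\le\tau$. Then $\|x_t\|\lesssim\|x_0\|+\theta$ for $t\le\tau$.*

*Proof.* Put $\Xi_u=\sum_{u<v\le t}\xi_v$. Summation by parts gives
$$x_t=T_{t,0}x_0+T_{t,1}\Xi_0+\sum_{u=1}^{t-1}T_{t,u+1}(\mathrm{Id}-T_{u+1})\,\Xi_u .$$
Both $\sup_je^{-\kappa hj}(1+hj)$ and $\sum_{j\ge0}he^{-\kappa hj}(1+hj)$ are $O(1)$. ∎

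Terms of size $O(h\theta)$ meet the hypothesis of Lemma 3 up to a factor $O(1)$. So do terms whose partial sums are $O(\theta\sqrt{h(t-u)})$.

## B One step of the filter

The three steps of Definition 1 discard the functions

$$
\begin{aligned}
\Delta^1_t&=(V_{t-1}-\log\det\nabla F)\circ F^{-1}-U_{t,0},\\
\Delta^2_{t,s}&=\mathcal H(U_{t,s})-\partial_sU_{t,s},\\
\Delta^3_t&=U_{t,1}+\ell_t-V_t .
\end{aligned}
$$

Put $A_t=\nabla b(a_{t-1})+\Sigma J_{t-1}$. For a tensor $w$, let $A\bullet w$ be the sum, over the arguments of $w$, of $w$ with $A$ applied to that argument.

In the next lemma, $a,J,P,w_j$ refer to time $t-1$, and $\bar a=\bar a_t$. Set $w_2=-J$ and $w_{k+1}=0$.

**Lemma 4.** *Let $W\ge\Lambda$ and $h\le W^{-C}$. Suppose that $J>0$ and that $\|P\|,\|w_2\|,\dots,\|w_k\|\le W$. Suppose also that the derivatives of each $\ell_{i,t}$ of orders $1,\dots,k+1$ are bounded by $W$ within distance $1/2$ of $\bar a_i$.*

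*Then step $t$ is well defined and $J_t>0$. With $g=\nabla\ell_t(\bar a)$, and with $O(\cdot)$ hiding a power of $W$,*

$$
a_t=\bar a+hPg+O(h^2), \tag{B.1}
$$
$$
J_t=J-h\big\{\nabla^2\ell_t(\bar a)+\nabla b(a)'J+J\nabla b(a)+J\Sigma J+w_3[Pg]\big\}+O(h^2), \tag{B.2}
$$
$$
w_{j,t}=w_j+h\big\{-A_t\bullet w_j+\Gamma_j+\nabla^j\ell_t(\bar a)+w_{j+1}[Pg]\big\}+O(h^2),\quad3\le j\le k, \tag{B.3}
$$
$$
h\nabla U_{t,s}(\bar a)=O(h^2),\qquad h\nabla^jU_{t,s}(\bar a)=w_j+O(h),\quad2\le j\le k. \tag{B.4}
$$

*Here $\Gamma_j$ is a sum of connected contractions of $\Sigma$, derivatives of $b$, and $w_2,\dots,w_{j-1}$.*

*If $|x-\bar a|\le r$ and $\sqrt h\le r\le1/2$, each discarded function $\Delta$ satisfies*

$$
|\nabla\Delta(x)|=O(r^k),\qquad|\Delta(x)|=O(mr^{k+1}). \tag{B.5}
$$

*For all $x$, the gradients of $\Delta_t^1$, $\Delta^2_{t,s}$ and $\Delta_t^3-\ell_t$ are $O((1+|x-\bar a|)^{2k})$.*

*Proof.* Every term produced below by the chain and product rules is a connected contraction, so Lemma 1 bounds it. Put $v=hV_{t-1}$, and recall that $\nabla v(a)=0$.

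*Transport.* Differentiate $F\circ F^{-1}=\mathrm{id}$. At $F(x)$, the first derivative of $F^{-1}$ is $\mathrm{Id}-h\nabla b(x)+O(h^2)$. Its derivatives of orders $2\le j\le k+1$ are $-h\nabla^jb(x)+O(h^2)$. The derivatives of $\log\det\nabla F$ of orders $1,\dots,k+1$ are $O(h)$. Hence $h\nabla U_{t,0}(\bar a)=O(h^2)$ and, for $2\le j\le k$,
$$h\nabla^jU_{t,0}(\bar a)=w_j-h\nabla^j\big[\nabla v'\,(b-b(a))\big](a)+O(h^2).$$
The last derivative equals $\nabla b(a)\bullet w_j$ plus terms involving only lower tensors.

Since $\nabla^{k+1}v=0$, each term of $\nabla^{k+1}(v\circ F^{-1})$ contains a derivative of $F^{-1}$ of order at least two, and hence a factor $h$. Therefore $\nabla^{k+1}\Delta^1_t(x)=O((1+|x-\bar a|)^k)$. Taylor's theorem gives the claims about $\Delta_t^1$.

*Diffusion.* The polynomial $u_s=hU_{t,s}$ solves
$$\partial_su_s=\tfrac h2\,\Pi_{\bar a}\big[\nabla u_s'\Sigma\nabla u_s+h\operatorname{tr}(\Sigma\nabla^2u_s)\big].$$
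For the coefficients of positive degree, the right-hand side is $h$ times a bounded map of degree two. The solution thus exists on $[0,1]$, and these coefficients move by $O(h)$.

The derivative of the linear coefficient is $O(h)$ times that coefficient, plus $O(h^2)$. The linear coefficient therefore stays $O(h^2)$, which proves (B.4).

For $j\ge2$, the $j$th derivative of $u_s$ at $\bar a$ changes by $\frac h2\nabla^j[\nabla v'\Sigma\nabla v](a)+O(h^2)$. The main term is $hJ\Sigma J$ for $j=2$. For $j\ge3$ it is $-h(\Sigma J)\bullet w_j$ plus $h$ times terms quadratic in $w_3,\dots,w_{j-1}$.

Finally, $\Delta^2_{t,s}$ consists of the terms of $\frac12\nabla u_s'\Sigma\nabla u_s$ of degrees $k+1,\dots,2k-2$. Their coefficients are $O(1)$.

*Update.* On the box $|x-\bar a|\le\sqrt h$, the Hessian of $u_1+h\ell_t$ is $-J+O(\sqrt h)$. The objective is thus strictly concave there, and
$$x\mapsto x+P\,\nabla(u_1+h\ell_t)(x)$$
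has Lipschitz constant $O(\sqrt h)$. This map moves $\bar a$ by $O(h)$, so it has a fixed point $a_t=\bar a+O(h)$.

Expanding the first-order condition gives (B.1). Re-expanding $u_1$ at $a_t$ adds $hw_{j+1}[Pg]+O(h^2)$ to its $j$th derivative. The observation adds $h\nabla^j\ell_t(\bar a)+O(h^2)$. Collecting terms gives (B.2) and (B.3). The bounds on $\Delta_t^3=\ell_t-\Pi_{a_t}\ell_t$ follow from Taylor's theorem at each site. ∎

## C The forward pass

Enlarge the probability space so that $h\eta_t=Q^{1/2}\beta_{t,1}$ for independent standard Brownian motions $\beta_{t,\cdot}$. Put $X_{t,s}=F(\alpha_{t-1})+Q^{1/2}\beta_{t,s}$ and $z_t=\alpha_t-a_t$.

**Lemma 5 (Tracking).** *There is an event $\mathcal G\subset\mathcal T$, with $\mathbb P(\mathcal G)\ge1-2\delta$, on which the filter is well defined and, for all $t\le n$, $s\in[0,1]$ and $3\le j\le k$,*
$$|z_t|+|X_{t,s}-\bar a_t|\lesssim h^{1/2},\qquad\|J_t-\bar J(th)\|\lesssim h^{1/3},\qquad\|w_{j,t}\|\lesssim1 .$$

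*Proof.* Put $G_t=J_t-\bar J(th)$ and $W=h^{-\gamma}$. Choose $0<\gamma\le1/24$ so small that Lemma 4 applies with this $W$ and its $O(h^2)$ remainders are at most $h^{3/2}$.

Let $\tau$ be the first time at which the filter is undefined or one of the following fails:

$$
|z_t|\le h^{3/8},\qquad\|G_t\|\le h^{1/4},\qquad\max_{j\ge3}\|w_{j,t}\|\le W. \tag{C.1}
$$

On $\mathcal T$, for $t<\tau$, Lemma 2 and a Neumann series give $J_t>0$ and $P_t=\bar P(th)+O(h^{1/4})$.

*Noise.* Put $\xi_t=\nabla\ell_t(\alpha_t)$ and $H_t=\nabla^2\ell_t(\alpha_t)+\mathcal I_t$. Both have mean zero given the entire state path and $\mathcal F_{t-1}$. Consider the sequences
$$P_{t-1}(\xi_t-H_tz_{t-1}),\qquad H_t,\qquad W^{-1}w_{j,t-1}[P_{t-1}\xi_t].$$
Set their terms to zero if $t>\tau$, or if $P_{t-1}$ violates the $O(1)$ bound just obtained. This choice is predictable, so the sequences are martingale differences.

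Divide each entry by its weight $\Omega$. On $\mathcal T$, its square and its conditional variance are $O(1)$, by Lemma 1. By (F1) and a union bound, all sums of these sequences over intervals $(u,t]$ are $O(\sqrt{t-u})$ on $\mathcal T$, outside an event of probability $\delta/2$.

Gaussian tail bounds give the same estimate for sums of $\eta_t$. They also give $|z_0|\lesssim\sqrt h$ and $\sup_{t,s}|Q^{1/2}\beta_{t,s}|\lesssim h$, all outside an event of probability $\delta/2$. Let $\mathcal G$ be the part of $\mathcal T$ on which all these bounds hold.

Work on $\mathcal G$ with $1\le t\le\tau\wedge n$. Taylor expansion gives

$$
\alpha_t-\bar a_t=(\mathrm{Id}+hB_t)z_{t-1}+h\eta_t+O(h|z_{t-1}|^2). \tag{C.2}
$$

In particular $|\alpha_t-\bar a_t|\le1/2$, so Lemma 4 applies. Its vector $g$ satisfies
$$g=\xi_t+(\mathcal I_t-H_t)z_{t-1}+O(h^{3/4}).$$
Below, barred matrices are evaluated at $(t-1)h$. Put $\Phi_t=\Phi(th,(t-1)h)=\mathrm{Id}-h\bar A'+O(h^2)$.

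*Centre.* By (B.1) and (C.2),
$$z_t=\{\mathrm{Id}+h(B_t-\bar P\mathcal I_t)\}z_{t-1}+h\eta_t-hP_{t-1}(\xi_t-H_tz_{t-1})+O(h^{3/2}).$$
By (4), the matrix in braces equals $\bar P(th)\,\Phi_t\,\bar J((t-1)h)+O(h^2)$. Products of the latter matrices telescope, so they are stable by Lemma 2. Lemma 3 gives $|z_t|\lesssim h^{1/2}$.

*Curvature.* Subtract (A.1), integrated over one step, from (B.2). This gives
$$G_t=\Phi_tG_{t-1}\Phi_t'-hH_t-hw_{3,t-1}[P_{t-1}\xi_t]+O(h\cdot Wh^{3/8}).$$
The remainder includes $hG_{t-1}\Sigma G_{t-1}=O(h^{3/2})$. The maps $G\mapsto\Phi_tG\Phi_t'$ are stable by Lemmas 1 and 2, and $G_0=0$. Hence $\|G_t\|\lesssim Wh^{3/8}\le h^{1/3}$.

*Higher tensors.* Let $\Phi_t^{\otimes j}$ apply $\Phi_t$ to each index of a tensor. These maps are stable for the same reason. Since $A_t=\bar A+O(h^{1/4})$, equation (B.3) gives
$$w_{j,t}=\Phi_t^{\otimes j}w_{j,t-1}+h\{\Gamma_j+\nabla^j\ell_t(\bar a_t)\}+hw_{j+1,t-1}[P_{t-1}\xi_t]+O(h\cdot Wh^{1/4}).$$
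The martingale term contributes only $Wh^{1/2}\le1$ to $\theta$ in Lemma 3. The term $\Gamma_j$ involves only lower tensors. Induction on $j=3,\dots,k$ therefore gives $\|w_{j,t}\|\lesssim1$.

These three bounds are strictly stronger than (C.1), so $\tau>n$. The bound on $X_{t,s}$ follows from those on $z_{t-1}$ and $\beta_{t,s}$. ∎

**The events $\mathcal O_t$.** Put $W_0=\Lambda^{C_0}$. Let $\mathcal O_t$ be the event that the filter is defined up to time $t$ and that the following hold for all times up to $t$.

**(O1)** Each $J_v$ is positive definite, and $|a_v|$, $\|J_v\|$, $\|P_v\|$ and $\|w_{j,v}\|$ are at most $W_0$. The condition of Lemma 4 on $\ell_v$ holds with $W=W_0$.

**(O2)** For $u<v$, $\ \|(\mathrm{Id}-hA_v')\cdots(\mathrm{Id}-hA_{u+1}')\|\le W_0\,e^{-h(v-u)/W_0}$.

**(O3)** For $u<v$, $\ \big|\sum_{u<r\le v}(a_r-\bar a_r)\big|\le W_0\sqrt h\,\{1+h(v-u)\}$.

These events depend only on the observations. For large $C_0$ we have $\mathcal G\subset\mathcal O_n$, as I now check.

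Lemma 5 gives (O1). For (O2), note that $\mathrm{Id}-hA_v'=\Phi_v+O(h^{4/3})$. Let $x$ be the maximum of the norms in (O2), each multiplied by $e^{\kappa h(v-u)/2}$. Variation of constants and Lemma 2 give $x\lesssim1+h^{1/3}x$, so $x\lesssim1$. Finally, (C.2) gives
$$a_r-\bar a_r=z_{r-1}-z_r+h\eta_r+O(h^{3/2}),$$
and summing yields (O3).

From now on, Lemma 4 is used with $W=W_0$.

## D Moments and normaliser of $q_t$

Work on $\mathcal O_t$ and drop the time index. Put $\varphi=R\circ\chi$. By Lemma 1, uniformly on $\mathbb R^m$,

$$
|\nabla\varphi|\lesssim\rho^2,\qquad\|\nabla^2\varphi\|\lesssim\rho. \tag{D.1}
$$

For $\lambda\in[0,1]$, let $\mathbb E_\lambda$ refer to the density proportional to $\exp\{(-\frac12z'Jz+\lambda\varphi(z))/h\}$. The negative Hessian of its logarithm is at least $J/(2h)$. Its mean is $\lambda P\,\mathbb E_\lambda\nabla\varphi$, whose norm is at most $\sqrt h$.

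By (F2), $|z|\lesssim\sqrt h$ outside an event of probability $\delta/2$. Also $\mathbb E_\lambda|z|^j\lesssim h^{j/2}$ for $j\le8k$. The powers of $\Lambda$ in these two bounds do not depend on $C_1$. Take $C_1$ large enough that the first bound implies $|z|\le\rho/2$.

**Lemma 6 (Laplace corrections).** *There are polynomials $\hat a_t-a_t$ and $c_t$ in $h,P_t,w_{3,t},\dots,w_{k,t}$, computable in $m^{O(k)}$ operations, such that on $\mathcal O_t$*

$$
\Big|\hat a_t-\int x\,q_t(x)\,\mathrm dx\Big|\lesssim h^{k/2},
$$
$$
\log\int e^{\widetilde V_t}=V_t(a_t)-\tfrac12\log\det\frac{J_t}{2\pi h}+c_t+O(mh^{(k+1)/2}).
$$

*Proof.* Let $T$ be a tensor of norm $O(1)$, with one free index and $j\ge1$ symmetric arguments. Gaussian integration by parts gives

$$
\mathbb E_\lambda T[z^j]=(j-1)h\,\mathbb E_\lambda T[P,z^{j-2}]+\lambda\sum_{l=3}^k\frac{\mathbb E_\lambda T\big[Pw_l[z^{l-1}],z^{j-1}\big]}{(l-1)!}+O(\sqrt\delta). \tag{D.2}
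$$

The remainder comes from the event $|z|>\rho$. Without a free index, the same formula holds with the remainder multiplied by $m$.

Assign the weight $2p+j$ to a term $h^pT[z^j]$. In (D.2), the first term keeps the weight and lowers the degree in $z$. The other terms raise the weight.

Fix $K\le k+3$. Apply (D.2), symmetrising as needed, to every non-constant term of weight below $K$. This process terminates. It leaves explicit constants, together with terms of weight at least $K$. By Lemma 1, the latter are $O(h^{K/2})$, or $O(mh^{K/2})$ if there is no free index. The *expansion* is the sum of the constants of weight below $K$.

Define $\hat a_t-a_t$ as the expansion of $\mathbb E_1z$ with $K=k$. This proves the first claim.

The derivative of the log normaliser with respect to $\lambda$ is $h^{-1}\mathbb E_\lambda\varphi$, and $\mathbb E_\lambda\varphi=\mathbb E_\lambda R+O(m\sqrt\delta)$. Expand $\mathbb E_\lambda R$ with $K=k+3$, divide by $h$, and integrate the resulting polynomial over $\lambda\in[0,1]$. This defines $c_t$ and proves the second claim. ∎

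## E Proof of Theorem 1 and Corollary 1

Fix $t$, work on $\mathcal O_t$, and write $[\![\cdot]\!]$ for $[\![\cdot]\!]_t$. For $u\le t$, let $\pi_{u,s}$ be the density of $X_{u,s}$ given $\mathcal F_{u-1}$. Define the exact scores and their errors by

$$
\begin{aligned}
S_u&=\nabla\log\pi_u(\alpha_u),&\qquad e_u&=S_u-\nabla V_u(\alpha_u),\\
S_{u,s}&=\nabla\log\pi_{u,s}(X_{u,s}),& e_{u,s}&=S_{u,s}-\nabla U_{u,s}(X_{u,s}).
\end{aligned}
$$

Note that $e_0=0$. Let $\mathcal K_{u,s}$ be generated by $\mathcal F_t$ and the path of $X$ from time $(u,s)$ onwards. These $\sigma$-fields decrease in $(u,s)$, and all contain $\mathcal O_t$.

By the Markov property, for functions of $\mathcal F_{u-1}$ and the path up to $(u,s)$, conditioning on $\mathcal K_{u,s}$ is the same as conditioning on $\mathcal F_{u-1}$ and $X_{u,s}$.

**Step 1: An exact backward recursion.** The change of variables and Bayes' rule give

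$$
e_{u,0}=(\nabla F(\alpha_{u-1})')^{-1}e_{u-1}+\nabla\Delta^1_u(X_{u,0}),\qquad e_u=e_{u,1}+\nabla\Delta_u^3(\alpha_u). \tag{E.1}
$$

Let $\phi_s$ be the $\mathrm N(0,sQ)$ density, so that $\pi_{u,s}=\pi_{u,0}*\phi_s$. Differentiating the kernel gives
$$S_{u,1}=-h^{-1}\,\mathbb E[\Sigma^{-1}\eta_u\,|\,\mathcal K_{u,1}].$$
With Assumption 2 and the change of variables, it follows that $|S_{u,1}|$, $|S_u|$ and $|S_{u,0}|$ have $L^8$ norms $O(m^{1/8}/h)$. In particular $\nabla\pi_{u,0}$ is integrable. Differentiating this factor of the convolution instead gives
$$S_{u,s}=\mathbb E[S_{u,0}\,|\,\mathcal K_{u,s}].$$
Thus the same $L^8$ bound holds for all $s$.

Next let $f_r$ be a polynomial whose coefficients are $\mathcal F_{u-1}$-measurable and $C^1$ in $r$. The heat equation gives
$$\partial_r\big[(f_r\pi_{u,r})*\phi_{s-r}\big]=\Big[\big\{\partial_rf_r-\tfrac12\operatorname{tr}(Q\nabla^2f_r)-\nabla f_r'Q\nabla\log\pi_{u,r}\big\}\pi_{u,r}\Big]*\phi_{s-r}.$$
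Integrate over $r\in(0,s)$ and divide by $\pi_{u,s}$. This shows that $f_s(X_{u,s})$ is the conditional expectation, given $\mathcal K_{u,s}$, of $f_0(X_{u,0})$ plus the integral of the braces along the path.

Take for $f_r$ the components of $\nabla U_{u,r}$. Since $\partial_rU=\mathcal H(U)-\Delta^2$, the braces equal $-\nabla^2U_{u,r}Qe_{u,r}-\nabla\Delta^2_{u,r}$. Subtracting from the identity for $S_{u,s}$ yields

$$
e_{u,s}=\mathbb E\Big[e_{u,0}+\int_0^s\big\{\nabla^2U_{u,r}(X_{u,r})\,Q\,e_{u,r}+\nabla\Delta^2_{u,r}(X_{u,r})\big\}\,\mathrm dr\ \Big|\ \mathcal K_{u,s}\Big]. \tag{E.2}
$$

This recursion is linear in the error. Its coefficient is the Hessian of the approximation, so no bound on the Hessian of $\log\pi_t$ is needed.

**Step 2: The rare event.** By Assumption 2 and (O1), the variables $|z_u|$ and $|X_{u,s}-\bar a_u|$ have $L^{8k}$ norms $O(m^{1/(8k)})$ on $\mathcal O_t$. Combine this with the global bounds of Lemma 4 and the $L^8$ bound on the scores. Every term in (E.1), and every term inside the expectation in (E.2), then has $L^4$ norm $O(m/h)$ on $\mathcal O_t$.

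By Hölder's inequality and (3), restricting any such term to $\mathcal G^c$ leaves a quantity with
$$[\![\cdot]\!]\lesssim\delta^{1/4}m/h\le h^k .$$

**Step 3: Proof of part 1.** Let $N$ be the supremum of $[\![e_u]\!]$ and $[\![e_{u,s}]\!]$ over $u\le t$ and $s\in[0,1]$. It is finite by Step 2.

On $\mathcal G$, Lemmas 4 and 5 show that all three gradients $\nabla\Delta$ are $O(h^{k/2})$. They also give

$$
\begin{aligned}
(\nabla F(\alpha_{u-1})')^{-1}&=\mathrm{Id}-h\nabla b(a_{u-1})'+O(h^{3/2}),\\
\nabla^2U_{u,r}(X_{u,r})\,Q&=-hJ_{u-1}\Sigma+O(h^{3/2}).
\end{aligned}
$$

Conditional expectation given $\mathcal K_{u,s}$ does not increase $[\![\cdot]\!]$. Equations (E.1) and (E.2), with Step 2, therefore imply
$$[\![e_{u,s}-\mathbb E(e_{u-1}|\mathcal K_{u,s})]\!]\lesssim hN+h^{k/2}.$$
Substitute this into the integral in (E.2) with $s=1$, and use the tower property. The result is
$$e_u=(\mathrm{Id}-hA_u')\,\mathbb E(e_{u-1}|\mathcal K_{u,1})+\zeta_u,\qquad[\![\zeta_u]\!]\lesssim h^{3/2}N+h^{k/2}.$$
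The matrices $A_u$ are $\mathcal F_t$-measurable, so iteration gives
$$e_v=\sum_{u=1}^v(\mathrm{Id}-hA_v')\cdots(\mathrm{Id}-hA_{u+1}')\,\mathbb E(\zeta_u|\mathcal K_{v,1}).$$
By (O2), $[\![e_v]\!]\lesssim h^{1/2}N+h^{k/2-1}$. The same bound follows for $e_{v,s}$, and hence for $N$. Absorbing the first term gives $N\lesssim h^{k/2-1}$, which is part 1.

**Step 4: Proof of parts 2 and 3.** Take $C_1$ large enough that $\mathcal G$ lies in the tube (5). Then $\nabla\widetilde V_t(\alpha_t)=\nabla V_t(\alpha_t)$ on $\mathcal G$. By the argument of Step 2, part 1 also holds for $\tilde e(\alpha_t)$, where $\tilde e=\nabla\log(\pi_t/q_t)$. Inequality (F2) gives
$$\mathrm{KL}(\pi_t\|q_t)\lesssim hm\int|\tilde e|^2\,\mathrm d\pi_t,$$
which proves part 3.

For part 2, consider the diffusion with generator
$$\mathcal Lf=h\operatorname{tr}(P_t\nabla^2f)+h\,\nabla\widetilde V_t'P_t\nabla f .$$
Its invariant law is $q_t$. In the coordinate $z=x-a_t$, its drift is $-z+P_t\nabla\varphi(z)$. By (D.1), the second term has Lipschitz constant at most $1/2$ in the maximum norm. Two solutions driven by the same noise therefore approach each other at rate $1/2$ in that norm.

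Let $f$ be smooth with bounded derivatives, and 1-Lipschitz for the maximum norm. Let $f_r$ be its image under the semigroup at time $r$. The contraction gives $\sum_i|\partial_if_r|\le e^{-r/2}$. Integration by parts then yields
$$\Big|\frac{\mathrm d}{\mathrm dr}\int f_r\,\mathrm d\pi_t\Big|=h\,\Big|\int\tilde e'P_t\nabla f_r\,\mathrm d\pi_t\Big|\lesssim h\,e^{-r/2}\int|\tilde e|\,\mathrm d\pi_t .$$
Integrate over $r\in(0,\infty)$ and apply Kantorovich duality. This gives $d_\infty(\pi_t,q_t)\lesssim h\int|\tilde e|\,\mathrm d\pi_t$, which proves part 2. ∎

**Proof of Corollary 1.** The first bound follows from part 2 and Lemma 6.

Put $v_i=\mathbb E\operatorname{Var}(\alpha_{i,t}|\mathcal F_t)$. Orthogonality on $\mathcal O_t$, together with $\mathbb E[1_{\mathcal O_t^c}\alpha_{i,t}^2]\lesssim\sqrt\delta$, gives
$$\mathbb E(\hat a_{i,t}-\alpha_{i,t})^2\le v_i+O(h^k).$$
Integration by parts gives $\operatorname{Cov}(\alpha_{i,t},(S_t)_i\,|\,\mathcal F_t)=-1$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal O_t)^2\le v_i[\![S_t]\!]^2$. Lemma 5, Step 2 and part 1 give $[\![S_t]\!]\lesssim h^{-1/2}$. Thus $h\lesssim v_i$, and the second bound follows. ∎

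## F Proof of Theorems 2 and 3 and Corollary 2

Fix a sample in $\mathcal O_n$. In Step 1, the symbols $\alpha_t$, $X_{t,s}$ and $z_t=\alpha_t-a_t$ refer to the backward process of Section 4.

**Step 1: The backward process stays in the tube.** Let $h\tilde\eta_t$ be its total Brownian increment during step $t$. By Supplement D and Gaussian tail bounds, the following hold outside an event of probability $\delta$:

- $|z_n|\lesssim\sqrt h$;
- the Brownian displacement within every step is $O(h)$;
- all sums of $h\tilde\eta_v$ over intervals $(u,t]$ are $O(h\sqrt{t-u})$.

Work on this event. While the process is in the tube, (B.1) and (B.4) give $X_{t,s}-\bar a_t=z_t+O(h)$. They also show that the drift equals $-h\Sigma J_{t-1}z_t+O(h\rho^2)$. Expanding $F^{-1}$ at $\bar a_t$ yields
$$z_{t-1}=(\mathrm{Id}-hA_t)z_t+(a_t-\bar a_t)+h\tilde\eta_t+O(h\rho^2).$$
The backward products of $\mathrm{Id}-hA_t$ are the transposes of those in (O2), and (O3) controls the second term. Lemma 3 gives $|z_{t-1}|\lesssim\sqrt h+\rho^2$.

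The power of $\Lambda$ in this bound does not depend on $C_1$. For large $C_1$, and then large $C_*$, the bound is at most $\rho/2$. The next step then stays within $\rho/2+O(h)<\rho$. By induction, the process never leaves the tube on this event.

**Step 2: Comparison of path densities.** As reference measure, take Lebesgue measure for $\alpha_n$, followed by driftless backward Brownian paths joined by $\alpha_{t-1}=F^{-1}(X_{t,0})$. Brownian motion is reversible with respect to Lebesgue measure. Hence the true joint log density of path and data is
$$V_0(\alpha_0)+\sum_{t=1}^n\big\{\ell_t(\alpha_t)-\log\det\nabla F(\alpha_{t-1})\big\}.$$

Put $Z=\int e^{\widetilde V_n}$. By Girsanov's theorem and Itô's formula, the log density of the backward process on the tube is
$$V_n(\alpha_n)-\log Z+\sum_{t=1}^n\Big\{U_{t,0}(X_{t,0})-U_{t,1}(\alpha_t)-\int_0^1\Delta^2_{t,s}(X_{t,s})\,\mathrm ds\Big\}.$$
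Insert the definitions of $\Delta^1_t$ and $\Delta^3_t$. The value functions telescope, and the first log density minus the second equals

$$
\log Z+\sum_{t=1}^n\Big\{\Delta^1_t(X_{t,0})+\int_0^1\Delta^2_{t,s}(X_{t,s})\,\mathrm ds+\Delta_t^3(\alpha_t)\Big\}. \tag{F.1}
$$

By (B.5), the sum is $O(nm\rho^{k+1})=O(nmh^{(k+1)/2})$, uniformly on the tube. By Lemma 6, the same bound holds for $\log Z-L$.

**Step 3: Conclusion.** Define
$$p^*(y)=1_{\mathcal O_n}\,p(y)\,\mathbb P(\text{tube}\,|\,y).$$
Then $p^*\le p$. Since $\mathcal G$ lies in both $\mathcal O_n$ and the tube, $\int(p-p^*)\le2\delta$.

Put $\varepsilon_0=\varepsilon/5$, and take the constant in $\varepsilon$ large enough. Then the sum in (F.1) is at most $\varepsilon_0$ in absolute value. Integrating over the tube and using Step 1 also gives
$$|L-\log p^*|\le\varepsilon_0\quad\text{on }\mathcal O_n .$$
This proves part 1 of Theorem 3. Part 2 follows from Markov's inequality and (3):
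$$\mathbb P(p^*<e^{-\varepsilon_0}p)\le\frac{2\delta}{1-e^{-\varepsilon_0}}\le\sqrt\delta .$$
For part 3, $\int|e^L-p|\le e^{\varepsilon_0}-1+2\delta\le\varepsilon$.

For Theorem 2, condition both path laws on the tube. By (F.1), their density ratio lies between $e^{-2\varepsilon_0}$ and $e^{2\varepsilon_0}$, so their distance is at most $2\varepsilon_0$. Removing the conditioning costs at most $3\delta$ in expectation. ∎

**Proof of Corollary 2.** Let $\mu$ be the prior. The distance between the two posteriors is at most
$$\frac{\int|e^{L(\psi)}-p_\psi(y)|\,\mathrm d\mu(\psi)}{\int p_\psi(y)\,\mathrm d\mu(\psi)}.$$
If the approximate posterior is undefined, this bound equals one. Integrate against the prior predictive density and use part 3 of Theorem 3. This proves the first claim.

Let $\psi_0$ be the true value. For each $\psi$, consider the event that $p_\psi\ge p_{\psi_0}$ and $L(\psi)<\log p_\psi-\varepsilon$. Its probability under $\psi_0$ is at most its probability under $\psi$, and hence at most $\sqrt\delta$. Outside the union of these events, an exact maximiser $\psi^*$ satisfies
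$$\log p_{\hat\psi}\ge L(\hat\psi)-\varepsilon\ge L(\psi^*)-\varepsilon\ge\log p_{\psi^*}-2\varepsilon .$$
This proves the second claim. ∎

## G Proof of Proposition 1

Run the filter of degree $k+1$. Its assumptions hold with $\Lambda$ proportional to $\log(1/h)$.

On $\mathcal G$, equation (B.3) and $w_{j,0}=0$ give $|w_{j,t}|\lesssim th$ for $j\ge3$. As $b=0$, the term $\Gamma_{k+1}$ is quadratic in these coefficients. Hence
$$w_{k+1,t}=h\sum_{u\le t}\ell_u^{(k+1)}(\bar a_u)+O((th)^2).$$
The summands share one sign. Their absolute values are $\frac12\xi_u^2e^{\alpha_u-\bar a_u}$, where the $\xi_u=y_ue^{-\alpha_u/2}$ are independent standard normal variables.

Choose $t=\lceil\Lambda^{-C}/h\rceil$ with $C$ large. Then $|w_{k+1,t}|\ge th/4$ with probability tending to one.

For any $V$ of degree at most $k$, the polynomial $V_t'-V'$ has degree $k$ and leading coefficient $w_{k+1,t}/(k!\,h)$. Factoring it over its complex roots shows that, for any $\vartheta>0$,
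$$|V_t'-V'|\ge\frac{|w_{k+1,t}|\,\vartheta^k}{k!\,h}$$
outside a set of length $2k\vartheta$.

By Markov's inequality and Supplement E, the following both hold with probability at least $3/4$:
$$\sup\pi_t\le\int|\pi_t'|\lesssim h^{-1/2},\qquad\|(\log\pi_t)'-V_t'\|_{L^2(\pi_t)}\lesssim h^{(k-1)/2}.$$
Take $\vartheta=\Lambda^{-C}\sqrt h$, with $C$ so large that the exceptional set has $\pi_t$-mass at most $1/2$. Then $\|V_t'-V'\|_{L^2(\pi_t)}\ge\Lambda^{-C}h^{k/2-1}$, after enlarging $C$. The triangle inequality completes the proof. ∎

## H Finite implementation and Lange's nonlinear filter

In this section, $O(\cdot)$ has the meaning of Lemma 4.

**Finite implementation.** Suppose that at each step the coefficients of $hV_t$ of positive degree are perturbed by $O(h^{k+1})$, and its constant term by $O(mh^{k+1})$. Equations (B.1)–(B.4) are unchanged. The perturbation can be included in $\Delta_t^3$ without affecting (B.5) or the global gradient bound. All proofs therefore remain valid.

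Each term of the Taylor series in $s$ for step 2 gains a factor $O(h)$. Each fixed-point iteration for step 3 gains a factor $O(\sqrt h)$, and the remaining linear coefficient can be discarded. Thus $O(k)$ terms and iterations reach this tolerance. Given the derivatives of $b$ and $\ell_t$, each costs $m^{O(k)}$ operations.

**Lange's filter for nonlinear $F$.** Lange's general filter maximises jointly over the current state $a_t$ and the previous state $x$. In the notation of Lemma 4, with $g_*=\nabla\ell_t(a_t)$, its first-order conditions are
$$x=a+hP\,\nabla F(x)'g_*,\qquad a_t=F(x)+Qg_* .$$
Substituting the first equation into the second gives a contraction near $(a,\bar a)$. Its fixed point has $x=a+hPg+O(h^2)$ and satisfies (B.1).

After multiplication by $h$, Lange's Newton information update reads
$$J_t=\Big[h\Sigma+\nabla F(x)\Big(J-h\sum_ig_{*,i}\nabla^2F_i(x)\Big)^{-1}\nabla F(x)'\Big]^{-1}-h\nabla^2\ell_t(a_t).$$
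Since $\nabla^2F=O(h)$, a Neumann expansion gives (B.2) with $w_3=0$.

Starting from the same $V_{t-1}$, the values of $a_t$ and $J_t$ therefore differ by $O(h^2)$ from those of Definition 1 with $k=2$. Including this difference in $\Delta^3_t$ adds $O(h(1+|x-\bar a|))$ to its gradient at any point $x$. This is within the bound $O(h^{k/2})$ used on $\mathcal G$, and within the global polynomial bound.

Supplements C–E use only (B.1)–(B.4) and these gradient bounds. Hence Theorem 1 and Corollary 1 hold for Lange's general filter, with the local solution above and $k=2$. ∎
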